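\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\1}{\mathsf{1}}
\newcommand{\dlin}{\delta^{\mathsf{lin}}}
\DeclareMathOperator{\dist}{dist}

\title{The Price of a League Table:\\ Optimal Causal Ranking of Players under Limited Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sports players and healthcare providers are ranked on tasks whose mix differs from one to the next. Indirect standardization does not justify a ranking, and direct standardization requires one reference population on which everyone can be evaluated. We determine what any ranking method can achieve. A league table should not place a player below someone whom that player would outperform, by a given margin, on every type of attempt. For every assignment mechanism, league size $m$ and sample size $n$, we give an explicit formula for the attainable margins. It is sharp up to universal constants at error levels below $(2m)^{-3}$, and up to a factor $\log m$ at conventional levels. We also find the exact identification limit and the exact high-confidence efficiency bound. Each group of players needs a reference population of its own, but the league does not need a common one. Direct standardization is optimal, up to constants, among all linear evaluation metrics, yet it can be worse than the best table by a factor of order $m$. With $N$ attempts per player it can be limited to margins of order $N^{-1/4}$ when $N^{-1/2}$ is attainable, and up to logarithms no larger gap is possible. A doubly robust algorithm attains the optimal margins.
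\end{abstract}

\section{Introduction}
Player evaluation usually ends in a league table. Because players face different attempts, the table cannot simply sort their success rates. \citet{sd} treat this as a causal problem, define evaluation metrics by counterfactually reassigning attempts to players, and construct efficient estimators. Their work leaves a dilemma that is also familiar in provider profiling \citep{shahian}. Indirect standardization and performance above random replacement evaluate each player on different attempts, and so do not support a ranking. Direct standardization supports one, but it is imprecise or unidentified when overlap is poor.

The difficulty goes beyond pairwise comparisons. Suppose kickers 1 and 2 are both observed in one kind of stadium, kickers 2 and 3 in a second, and kickers 3 and 1 in a third. Each comparison may be very precise, and the three may nevertheless form a cycle. Any table must overrule one of them, and the overruled kicker may be better than their rival in every stadium.

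In this article we take the table itself as the object of inference. We ask how large a uniform advantage must be before some method can guarantee to respect it. Cycles turn out to be the only obstruction, and their cost can be computed from the propensity scores. The answer shows that the usual procedure of defining a standardized metric, estimating it and sorting can be polynomially suboptimal, however the metric is estimated.

\paragraph{Prior work}
The closest work is \citet{mcclean}. Building on \citet{roessler}, they require that a provider with uniformly better conditional outcomes receive the better score; \citet{wang} use a similar requirement. They prove that identified stochastic-intervention parameters meet it only if some patients can attend every provider, and they propose trimmed direct standardization. We adopt their criterion, add a margin, and optimize over all ranking methods in finite samples. \citet{crump} and \citet{lili} choose a common reference population to minimize asymptotic variance. \citet{lal} and \citet{ghk} show how regression can distort comparisons of heterogeneous treatments. \citet{kramer} study minimax estimation of many treatment-specific means, and \citet{mogstad} give confidence sets for the ranks of given parameters. To our knowledge, the limits of ranking without a prespecified metric have not been determined.

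Our upper bounds extend the theory of testing convex hypotheses \citep{lecam,gjn} from pairwise separation to joint separation. The construction uses the ideas of approachability \citep{blackwell} and defensive forecasting \citep{vovk}. A related goal, controlling the distance to many candidate distributions at logarithmic cost, appears in \citet{bousquet}.

\paragraph{Contributions}
We give the exact identification limit (Theorem~\ref{thm:id}) and characterize the attainable margins for every design (Theorem~\ref{thm:main}). The characterization rests on a general result for convex models and criteria (Theorem~\ref{thm:cycle}), whose method also yields an exact efficiency bound (Theorem~\ref{thm:sharp}). We then determine how much is lost by using linear metrics (Theorem~\ref{thm:lin} and Section~\ref{sec:cases}), and give a doubly robust algorithm that avoids this loss (Theorem~\ref{thm:dr}). Proofs are in the appendix.

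\section{Causal League Tables}
We observe $n$ independent copies of an attempt $(X,A,Y)$. The covariates $X$ lie in a standard Borel space, $A\in\{1,\dots,m\}$ is the player, $m\ge2$, and $Y\in\{0,1\}$ records success. Write
\[
\pi_a(x)=\P(A=a\mid X=x),\qquad \mu_a(x)=\E[Y(a)\mid X=x],
\]
where $Y(a)$ is the counterfactual outcome for player $a$. We assume consistency and no unmeasured confounding, so that $Y$ given $(A,X)$ is Bernoulli with mean $\mu_A(X)$. We assume $\P(A=a)>0$ for each $a$, but no further positivity and no smoothness. The law of $(X,A)$ is the \emph{design}. Relations between functions of $X$ are understood almost surely.

A \emph{link} is an ordered pair $e=(a,b)$ of distinct players. A ranking \emph{respects} it by placing $a$ above $b$. A \emph{cycle} consists of the links $(a_1,a_2),\dots,(a_L,a_1)$ through $L\ge2$ distinct players. A set of links can be respected by one ranking exactly when it contains no cycle.

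Give each player a margin $r_a>0$, which plays the role of an error bar. For $e=(a,b)$ let
\begin{equation}\label{eq:H}
\delta_e=r_a+r_b,\qquad H_e=\{\mu:\ \mu_a\ge\mu_b+\delta_e\}.
\end{equation}
A \emph{league table} is a possibly randomized map from the data to rankings without ties. Fix an error level $\alpha\in(0,1/2)$. The table is \emph{valid} if, for every $\mu$,
\[
\P_\mu(\text{the table respects every link $e$ with }\mu\in H_e)\ge1-\alpha .
\]
The vector $r$ is \emph{attainable} if a valid table exists. The \emph{resolution} $\delta^*$ is the infimum of the $\delta$ for which the common margin $r_a\equiv\delta/2$ is attainable. Tables may depend on the design, so our lower bounds hold even with known propensity scores. Section~\ref{sec:dr} treats estimated ones.

We first ask what unlimited data would allow. Let $\tau$ be the size of the smallest set $S$ of players with no type of attempt in common, meaning that $\min_{a\in S}\pi_a=0$ almost surely. If there is no such set, put $\tau=\infty$.

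\begin{theorem}[Identification]\label{thm:id}
Fix a design and a common margin $\delta_e\equiv\delta>0$. There is a ranking, depending only on the law of $(X,A,Y)$, that always respects every link with $\mu\in H_e$ if and only if $\delta>1/\tau$.
\end{theorem}

Letting $\delta\to0$ gives the common support condition of \citet{mcclean}. When that condition fails, the loss depends only on how many players it takes to make it fail.

\section{Efficiency Theory}
A \emph{reference population} is a weight $w(X)\ge0$ with $\E[w]=1$. For a set $S$ of players define
\[
\sigma_a(w)=\left\{\E\left[\frac{w^2}{\pi_a}\right]\right\}^{1/2},\qquad
V(S)=\inf_w\sum_{a\in S}\sigma_a(w),
\]
with $0/0=0$ and $c/0=\infty$ for $c>0$. Here $\sigma_a(w)/\sqrt n$ is the order of the standard error when player $a$ is standardized to $w$. Put
\[
\ell=\log\frac{4m^2}{\alpha},\qquad \epsilon=\sqrt{\frac{\ell}{n}},\qquad
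\rho(S)=\min\{1,\epsilon V(S)\},\qquad r(S)=\sum_{a\in S}r_a .
\]
Throughout, $S$ ranges over sets of at least two players.

\begin{theorem}[Attainable margins]\label{thm:main}
For every design, $m$ and $n$, the following hold.
\begin{enumerate}
\item[(i)] If $r(S)>16\rho(S)$ for all $S$, then $r$ is attainable.
\item[(ii)] If $\alpha\le(2m)^{-3}$ and $r$ is attainable, then $r(S)>\rho(S)/16$ for all $S$.
\item[(iii)] If $\alpha\le1/10$ and $r$ is attainable, then $r(S)>c\,\rho(S)/\log m$ for all $S$, where $c>0$ is universal.
\end{enumerate}
In particular, for $\alpha\le(2m)^{-3}$,
\begin{equation}\label{eq:res}
\frac{\delta^\circ}{8}\le\delta^*\le32\,\delta^\circ,\qquad
\delta^\circ=\max_S\ \min\left\{\frac1{|S|},\ \epsilon\,\inf_w\frac1{|S|}\sum_{a\in S}\sigma_a(w)\right\}.
\end{equation}
\end{theorem}

Thus every group must jointly cover its standard errors under the reference population best suited to that group. The reference may change from group to group, and only the group's total standard error matters. By Lemma~\ref{lem:dual}, $V(S)^{-2}$ is the maximum of $\E[\{\sum_{a\in S}1/(\lambda_a\pi_a)\}^{-1}]$ over probability vectors $\lambda$. The best reference for a group is therefore a weighted version of the overlap weights of \citet{lili}.

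The main difficulty is in part (i). One could test each cycle using its own reference, but there are up to $m^L$ cycles of length $L$, and a union bound would lose a factor $\sqrt L$. The next theorem pays only for the number of links.

The theorem allows any set $\mathcal E$ of links and any nonempty convex sets $H_e$, $e\in\mathcal E$, of $[0,1]$-valued regression functions, with validity defined as before. It therefore covers smoothness or additivity restrictions, and dominance conditional on a subset of the covariates. Let $\|f\|^2=\sum_a\E[\pi_af_a^2]$, and let $\dist$ be the associated distance. Define
\[
R=\min_{\text{cycles }C\subseteq\mathcal E}\ \inf_\theta\ \max_{e\in C}\ \dist(\theta,H_e),
\]
with $R=\infty$ if there is no cycle.

\begin{theorem}[Cycles are the only obstruction]\label{thm:cycle}
\leavevmode
\begin{enumerate}
\item[(i)] There is a $[0,1]$-valued estimator $\bar\theta$ such that, for every $\mu$, with probability at least $1-\alpha$,
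\[
\dist(\bar\theta,H_e)\le4\epsilon\quad\text{for every $e$ with }\mu\in H_e .
\]
Consequently a valid table exists if $R>4\epsilon$.
\item[(ii)] Suppose $\alpha\le(2m)^{-3}$ and the functions in each $H_e$ take values in $[1/4,3/4]$. Then no valid table exists if $R<\epsilon/8$.
\end{enumerate}
\end{theorem}

No dimension or entropy appears in (i). The estimator is close to all true hypotheses at once, even when $\mu$ itself cannot be estimated. For a fixed design, the same method gives the exact constant for the hypotheses \eqref{eq:H}.

\begin{theorem}[Efficiency bound]\label{thm:sharp}
Fix a design with $\tau=\infty$. If $n\to\infty$, $\alpha\to0$ and $\log(1/\alpha)=o(n)$, then
\[
\delta^*=\{1+o(1)\}\,\Sigma\sqrt{\frac{\log(1/\alpha)}{2n}},\qquad
\Sigma=\max_{\text{cycles }C}\ \inf_w\ \frac1{|C|}\sum_{(a,b)\in C}\{\sigma_a(w)^2+\sigma_b(w)^2\}^{1/2}.
\]
\end{theorem}

For $m=2$ we get $\Sigma^{-2}=\E[\pi_1\pi_2]$, attained by the weights of \citet{crump}. In general, committing to one reference for the league amounts to exchanging the maximum and the infimum.

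\section{Estimation}
\subsection{Linear Metrics}
A \emph{linear metric} has the form
\[
\psi_a(\mu)=c_a+\sum_{j=1}^m\E[w_{aj}(X)\mu_j(X)].
\]
The constants $c_a$ and the integrable, possibly signed, weights $w_{aj}$ may depend on the design, $n$ and $\alpha$. This class contains the stochastic-intervention metrics of \citet{sd}, including their direct, indirect and random replacement contrasts. It also contains trimmed and overlap-weighted means and least-squares fixed effects.

A table based on a metric is justified in two steps: dominance implies a gap in the metric, and the data detect such gaps. Accordingly, we say $\psi$ \emph{supports} the common margin $\delta$ if there are thresholds $\gamma_{ab}$ and a table such that:
\begin{enumerate}
\item[(a)] $\mu\in H_{(a,b)}$ implies $\psi_a(\mu)-\psi_b(\mu)\ge\gamma_{ab}$;
\item[(b)] for every $\mu$, with probability at least $1-\alpha$, the table respects all links with $\psi_a(\mu)-\psi_b(\mu)\ge\gamma_{ab}$.
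\end{enumerate}
The table in (b) is unrestricted, so it may use targeted estimators, shrinkage or anything else. Let $\dlin$ be the infimum of the margins supported by linear metrics. Clearly $\delta^*\le\dlin$.

Let $B_a$ be the set of $[0,1]$-valued functions $v$ with $\E[\pi_av^2]\le\epsilon^2$. These are the changes in player $a$'s performance that are hard to detect. Define
\[
\omega_a(w)=\sup_{v\in B_a}\E[wv],\qquad d=\inf_w\max_a\omega_a(w).
\]

\begin{theorem}[The price of standardization]\label{thm:lin}
Let $\alpha\le(2m)^{-3}$.
\begin{enumerate}
\item[(i)] We have $d/24\le\dlin\le7d$. The upper bound is achieved by direct standardization to one reference population, estimated with clipped inverse propensity weights.
\item[(ii)] We have $\dlin\le\min\bigl\{56\,m\,\delta^*,\ 45\sqrt{\delta^*(1+\log n)}\bigr\}$.
\end{enumerate}
\end{theorem}

By (i), no new linear metric can improve on well-chosen direct standardization by more than a constant factor. Section~\ref{sec:cases} shows that the factor $m$, the square root and the logarithm in (ii) are all needed.

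\subsection{A Doubly Robust League Table}\label{sec:dr}
Let $\hat\pi_a$ and $\hat\mu_a$ be $[0,1]$-valued estimates from an independent sample, which we treat as fixed. For $e=(a,b)$ and $\theta\in\mathbb R^m$, define the \emph{shortfall} and the \emph{pairwise overlap}
\[
u_e(\theta)=(\delta_e-\theta_a+\theta_b)_+,\qquad h_e=\frac{\pi_a\pi_b}{\pi_a+\pi_b}.
\]
Define $\hat h_e$ from $\hat\pi$ in the same way, and let $\mathcal E=\{e:\delta_e\le1\}$. The other sets in \eqref{eq:H} are empty.

The algorithm gives each link a weight. Before each attempt, it forecasts the players' success rates so as to satisfy the weighted links as well as possible. A link that the forecast fails to satisfy then bets against the forecast. True links tend to win these bets, which forces later forecasts to accommodate them.

\medskip
\noindent\textbf{Algorithm.} Start with $W_e=1$ and $T_e=0$ for each $e\in\mathcal E$.
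\begin{enumerate}
\item For $t=1,\dots,n$:
\begin{enumerate}
\item \textbf{Forecast.} Let $\theta$ minimize $\sum_eW_e\hat h_e(X_t)u_e(\theta)^2$ over $[-1,2]^m$.
\item \textbf{Score.} Form the augmented inverse propensity scores \citep{rrz}
\[
\phi_a=\hat\mu_a(X_t)+\frac{\1(A_t=a)}{\hat\pi_a(X_t)}\{Y_t-\hat\mu_a(X_t)\}.
\]
\item \textbf{Update.} For each $e=(a,b)$, put $g_e=\hat h_e(X_t)u_e(\theta)(\phi_a-\phi_b-\theta_a+\theta_b)$ and set
\[
W_e\leftarrow W_e(1+g_e/160),\qquad T_e\leftarrow T_e+\hat h_e(X_t)u_e(\theta)^2 .
\]
\end{enumerate}
\item \textbf{Output.} Go through the links in increasing order of $T_e$, keeping each unless it completes a cycle. Return a ranking that respects the kept links.
\end{enumerate}
The last step is the ranked pairs rule of \citet{tideman}. The algorithm solves $n$ convex problems in $m$ variables and never enumerates cycles or reference populations.

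\begin{theorem}[Double robustness]\label{thm:dr}
Suppose that, for every $a$,
\[
\pi_a\le2\hat\pi_a,\qquad \E\left[\frac{(\hat\pi_a-\pi_a)^2(\hat\mu_a-\mu_a)^2}{\hat\pi_a}\right]\le\beta^2,
\]
and put $\tilde\epsilon^2=\epsilon^2+\beta^2$. With probability at least $1-\alpha$, both of the following hold.
\begin{enumerate}
\item[(i)] Every link with $\mu\in H_e$ belongs to $\hat{\mathcal E}=\{e\in\mathcal E:T_e\le1296\,n\tilde\epsilon^2\}$.
\item[(ii)] If $r(S)>300\min\{1,\tilde\epsilon V(S)\}$ for all $S$, then $\hat{\mathcal E}$ has no cycle, and the output respects every link with $\mu\in H_e$.
\end{enumerate}
\end{theorem}

The margins of Theorem~\ref{thm:main} are thus attained up to constants whenever $\beta=O(\epsilon)$. We may take $\beta=0$ if either nuisance estimate is correct. If $\hat\pi$ is bounded away from zero, $L_4$ errors of order $n^{-1/4}$ suffice.

Given a bound $\beta$, part (i) also shows that acyclicity of $\hat{\mathcal E}$ certifies the output. One can therefore try $J$ candidate margins at level $\alpha/J$ and report the smallest certified one, without computing the maximum in \eqref{eq:res}.

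\section{Case Studies}\label{sec:cases}
We evaluate the bounds analytically in three designs, with $\alpha=(2m)^{-3}$. We use the Cauchy--Schwarz bounds $\sigma_a(w)^2\ge1/\P(A=a)$ and $\omega_a(w)\le\epsilon\sigma_a(w)$.

\subsection{A Balanced League}
Suppose $\pi_a\ge c_0/m$ for a constant $c_0>0$. Taking $w=1$ gives $d\le\min\{1,\epsilon\sqrt{m/c_0}\}$. A pair containing the least-used player gives $\delta^\circ\ge\min\{1,\epsilon\sqrt m\}/2$. Hence $\delta^*\asymp\dlin$, and direct standardization is optimal among all methods up to a constant.

\subsection{A Newcomer}
There are $k\ge2$ regular players $1,\dots,k$ and a newcomer labeled $0$. Let $\P(X=0)=1/2$ and $\P(X=j)=1/(2k)$ for $j=1,\dots,k$. At $X=j$, player $j$ sits out and the other $k$ players share attempts equally. At $X=0$, the newcomer has propensity $k^{-3}$ and the regulars share the rest equally. Every player has of order $N=n/k$ attempts. Put $\eta=\epsilon\sqrt k=\sqrt{\ell/N}$, and suppose $\eta\le k^{-2}$.

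If $|S|\le k/2$, take $w$ uniform on the types $j\ge1$ with $j\notin S$. These have probability at least $1/4$, so $\sigma_a(w)^2\le4k$ for $a\in S$. If $|S|>k/2$, take $w=2\cdot\1(X=0)$. Then $\sigma_a(w)^2\le4k$ for the regulars and $\sigma_0(w)^2=2k^3$. In both cases $V(S)\le5|S|\sqrt k$. Since $\P(A=a)\le1/k$ for all $a$, we obtain $\eta\le\delta^\circ\le5\eta$.

On the other hand, $\1(X=j)\in B_j$ and $k\eta\,\1(X=0)\in B_0$. Every reference population puts mass at least $1/2$ on type $0$, or at least $1/(2k)$ on some type $j\ge1$. Hence $d\ge\min\{k\eta,1/k\}/2=k\eta/2$. Theorems~\ref{thm:main} and~\ref{thm:lin} now give, with universal constants,
\[
\delta^*\asymp\eta,\qquad \dlin\asymp k\eta .
\]
In large samples, every linear metric therefore needs of order $m^2$ times as many attempts as the optimal table. If $k\to\infty$ with $n=\lceil k^5\ell\rceil$, then $\eta\asymp k^{-2}$ and
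\[
\delta^*\asymp(\ell/N)^{1/2},\qquad \dlin\asymp(\ell/N)^{1/4}.
\]
The optimal table needs the newcomer's noisy record at $X=0$ only to break long cycles, and there the noise is shared among many margins.

\subsection{Rotating Rosters}
Let $m$ be a multiple of four and $n=m^2$. Let $X$ be a uniformly random set of $m/2$ available players, one of whom is chosen at random. Then $\1(a\notin X)\in B_a$. These functions average to $1/2$, so $d\ge1/2$.

If $|S|=k\le m/4$, then $\P(S\subseteq X)\ge3^{-k}$. Taking $w$ uniform on this event gives $\rho(S)/k\le(3^k\ell/m)^{1/2}$. Use this bound for $k\le\frac12\log_3m$, and $\rho(S)/k\le1/k$ otherwise. As $m\to\infty$,
\[
\delta^*=O(1/\log n),\qquad \dlin\ge1/48 .
\]
Here the optimal resolution tends to zero, while that of linear metrics does not.

\section{Discussion}
The precision of a league table is governed by the overlap within each group of players. In balanced leagues this agrees with the usual analysis of direct standardization. In others, requiring one reference population has a polynomial cost, and no change of linear metric removes it.

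Several limits should be noted. Dominance is a minimal requirement. It says nothing about players whose advantages cross, for whom a chosen reference population remains meaningful. At a fixed error level, Theorem~\ref{thm:main} leaves a factor $\log m$. Theorem~\ref{thm:lin} does not cover nonlinear metrics such as standardized ratios, although the lower bounds in Theorem~\ref{thm:main} do. The constants in Theorem~\ref{thm:dr} are conservative, and we have not evaluated the algorithm on data. Finally, all results assume independent attempts and no unmeasured confounding.

\appendix

\section{Identification proof}
Call a link $e$ \emph{compatible} if some member of $H_e$ produces the observed law. The required ranking exists exactly when the compatible links contain no cycle, for every observed law.

Suppose they contain a cycle. Each of its links $(a,b)$ satisfies $\mu_a\ge\mu_b+\delta$ where $\pi_a\pi_b>0$. Each of its players has an incoming and an outgoing link, so $\delta\le\mu_a\le1-\delta$ where $\pi_a>0$. If the cycle had $L<\tau$ players, summing the links on their common support would give $0\ge L\delta$. So it has at least $\tau$ players. On the common support of $\tau-1$ consecutive players we get $(\tau-2)\delta\le1-2\delta$, that is, $\delta\le1/\tau$.

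Conversely, let $\delta\le1/\tau$, and let players $1,\dots,\tau$, indexed modulo $\tau$, have no common support. Let $j=j(x)$ be the first of them with $\pi_j(x)=0$. Set $\mu_{j+i}(x)=1-i\delta$ for $1\le i\le\tau-1$, and fix the other players' regressions arbitrarily. The value $\mu_j(x)$ does not affect the observed law. The link $(k,k+1)$ already holds where $j\notin\{k,k+1\}$. It holds everywhere if we set $\mu_j=1$ where $j=k$, and $\mu_j=1-\tau\delta$ where $j=k+1$. All links of this cycle are therefore compatible. \qed

\section{Proofs for the efficiency theory}
We write $\E_{t-1}$ for expectation given the first $t-1$ attempts. In the sequential constructions we always choose the minimizer of least norm. This choice is measurable, being a limit of ridge-penalized minimizers. We use the inequality
\begin{equation}\label{eq:inv}
(1+y)^{-1}\le1-y+2y^2\qquad(y\ge-1/2).
\end{equation}
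We also use the minimax theorem of \citet{sion}. It allows $\inf$ and $\sup$ to be exchanged over two convex sets, one of them compact, when the function is convex and lower semicontinuous in the minimized argument and concave and upper semicontinuous in the other.

For a function $\theta(x)\in\mathbb R^m$, let $Q_e(\theta)=\int h_e\,u_e(\theta)^2\,d\P_X$. This is convex in $\theta$. For $\mu$ in the set $H_e$ of \eqref{eq:H}, we have $u_e(\theta)\le|\theta_a-\mu_a|+|\theta_b-\mu_b|$. Since $1/h_e=1/\pi_a+1/\pi_b$, Cauchy--Schwarz gives
\begin{equation}\label{eq:cs1}
h_eu_e(\theta)^2\le\pi_a(\theta_a-\mu_a)^2+\pi_b(\theta_b-\mu_b)^2,\qquad\text{so}\qquad Q_e(\theta)\le\dist(\theta,H_e)^2 .
\end{equation}
Likewise, whenever $\sigma_a(w)$ and $\sigma_b(w)$ are finite,
\begin{equation}\label{eq:cs2}
\E[w\,u_e(\theta)]\le Q_e(\theta)^{1/2}\{\sigma_a(w)^2+\sigma_b(w)^2\}^{1/2}.
\end{equation}

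\subsection{Three lemmas}
\begin{lemma}\label{lem:change}
Let $\alpha\le(2m)^{-3}$, and let $\mu,\mu'$ take values in $[1/4,3/4]$ with $\|\mu-\mu'\|\le\epsilon/8$. If an event has $\P_\mu$-probability at most $\alpha$, then it has $\P_{\mu'}$-probability at most $1/(2m)$.
\end{lemma}
\begin{proof}
The $\chi^2$ divergence for one attempt is at most $\frac{16}3\|\mu-\mu'\|^2\le\ell/(12n)$. By Cauchy--Schwarz, the square of the second probability is at most $\alpha\exp(\ell/12)$. Since $\ell\le\frac53\log(1/\alpha)$, this is at most $\alpha^{2/3}\le(2m)^{-2}$.
\end{proof}

\begin{lemma}\label{lem:dual}
Let $p_1,\dots,p_L$ be $[0,1]$-valued functions of $X$, and let $V=\inf_w\sum_i\E[w^2/p_i]^{1/2}$. There are functions $v_i\ge0$ with $\sum_iv_i=1$ and $\E[p_iv_i^2]\le V^{-2}$ for all $i$. Moreover, $V^{-2}=\max_\lambda\E[G_\lambda]$ over probability vectors $\lambda$, where $G_\lambda=\{\sum_i1/(\lambda_ip_i)\}^{-1}$.
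\end{lemma}
\begin{proof}
The partitions of unity $v$ form a convex, weakly compact subset of $L_2(\P_X)^L$. Let $v$ attain $s=\min_v\max_i\E[p_iv_i^2]$. Cauchy--Schwarz applied to $1=\sum_i\E[wv_i]$ gives $s\ge V^{-2}$. By the minimax theorem and pointwise minimization,
\[
s=\max_\lambda\min_v\sum_i\lambda_i\E[p_iv_i^2]=\max_\lambda\E[G_\lambda].
\]
If $s=0$ we are done. Otherwise let $\lambda$ be a maximizer. Our $v$ attains the inner minimum for this $\lambda$, so $G_\lambda=\lambda_ip_iv_i$ wherever $G_\lambda>0$. For $w=G_\lambda/s$ we get $\E[w^2/p_i]\le\lambda_i^2\E[p_iv_i^2]/s^2\le\lambda_i^2/s$. Hence $V\le s^{-1/2}$.
\end{proof}

\begin{lemma}\label{lem:short}
Let $z>0$, and let all coordinates of $\theta$ take values in $[-1,2]$. Suppose every link of a cycle $C$ has $\delta_e\le1$ and $Q_e(\theta)\le z^2$. Then some $S$ satisfies $r(S)<7$ and $r(S)\le4zV(S)$.
\end{lemma}
\begin{proof}
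If $\sum_C\delta_e<7$, let $C'=C$. Telescoping gives $\sum_{C'}u_e(\theta)\ge\sum_{C'}\delta_e$. Otherwise let $C'$ be the shortest initial segment of $C$ with $\sum_{C'}\delta_e\ge6$. This sum is less than $7$, and telescoping gives $\sum_{C'}u_e(\theta)\ge\sum_{C'}\delta_e-3\ge\frac12\sum_{C'}\delta_e$.

Let $S$ be the set of players on $C'$. In both cases $r(S)\le\sum_{C'}\delta_e<7$ and $\sum_{C'}u_e(\theta)\ge r(S)/2$. Integrate the last inequality against any $w$ with $\sum_{a\in S}\sigma_a(w)<\infty$. Each player lies on at most two links, so \eqref{eq:cs2} gives $r(S)/2\le2z\sum_{a\in S}\sigma_a(w)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cycle}}
(i) Work in the Hilbert space $L_2(\P_{A,X})$, and let $\Pi_e$ be the projection onto the closure of $H_e$. Start with $W_{e,0}=1$. At time $t$, let $\theta_t$ minimize the convex, coercive, differentiable function $\sum_eW_{e,t-1}\dist(\theta,H_e)^2$. With $f_{e,t}=\Pi_e\theta_t-\theta_t$, the first-order condition is
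\begin{equation}\label{eq:balance}
\sum_eW_{e,t-1}f_{e,t}=0 .
\end{equation}
Thus $\theta_t$ is a convex combination of its projections, and we may take it to be $[0,1]$-valued. Set
\[
g_{e,t}=f_{e,t}(A_t,X_t)\{Y_t-\theta_t(A_t,X_t)\}\in[-1,1],\qquad W_{e,t}=W_{e,t-1}(1+g_{e,t}/4).
\]
By \eqref{eq:balance} the total weight is constant, so $0<W_{e,t}\le m^2$.

Suppose $\mu\in H_e$. The projection inequality gives $\E_{t-1}g_{e,t}=\langle f_{e,t},\mu-\theta_t\rangle\ge\|f_{e,t}\|^2$. Also $\E_{t-1}g_{e,t}^2\le\|f_{e,t}\|^2$. By \eqref{eq:inv},
\[
\E_{t-1}(1+g_{e,t}/4)^{-1}\le1-\|f_{e,t}\|^2/8 .
\]
Hence $W_{e,t}^{-1}\exp(\sum_{s\le t}\|f_{e,s}\|^2/8)$ is a supermartingale starting at one. By Markov's inequality and a union bound, with probability at least $1-\alpha$ its final value is at most $\exp(\ell)$ for all such $e$. On this event,
\[
\sum_{t=1}^n\dist(\theta_t,H_e)^2\le8(\ell+\log m^2)\le16\ell .
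\]
By convexity, $\bar\theta=n^{-1}\sum_t\theta_t$ has the stated property. If $R>4\epsilon$, the links with $\dist(\bar\theta,H_e)\le4\epsilon$ contain no cycle, and a table that respects them is valid.

(ii) Choose a cycle $C$, a function $\theta$, and $\mu^e\in H_e$ with $\|\theta-\mu^e\|\le\epsilon/8$ for $e\in C$. After clipping, $\theta$ takes values in $[1/4,3/4]$. A valid table violates $e$ with $\P_{\mu^e}$-probability at most $\alpha$. By Lemma~\ref{lem:change}, it violates some link of $C$ with $\P_\theta$-probability at most $1/2$. But every ranking violates a link of $C$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
(i) Apply Theorem~\ref{thm:cycle}(i) with $\mathcal E=\{e:\delta_e\le1\}$. Suppose the links with $\dist(\bar\theta,H_e)\le4\epsilon$ contained a cycle. Then \eqref{eq:cs1} and Lemma~\ref{lem:short} would give a set with $r(S)\le\min\{7,16\epsilon V(S)\}\le16\rho(S)$, a contradiction. So one ranking respects all of them.

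(ii) Suppose $r(S)\le\rho(S)/16$. Label $S=\{1,\dots,L\}$ cyclically, and put $\delta_i=r_i+r_{i+1}$ and $\Delta=\sum_i\delta_i=2r(S)\le1/8$. Take $v_i$ from Lemma~\ref{lem:dual} with $p_i=\pi_i$. For $\xi\in\{0,1\}^L$ define
\begin{equation}\label{eq:family}
\mu^\xi_i=\frac12-\sum_{j<i}(\delta_j-\Delta v_j)+\xi_i\Delta v_i\qquad(i\in S),
\end{equation}
and set $\mu^\xi_a=1/2$ for $a\notin S$. All values lie within $\Delta$ of $1/2$. Since $\sum_j(\delta_j-\Delta v_j)=0$, for every $i$, including $i=L$,
\[
\mu^\xi_i-\mu^\xi_{i+1}=\delta_i-(1-\xi_i)\Delta v_i-\xi_{i+1}\Delta v_{i+1}.
\]
So $\mu^\xi\in H_{(i,i+1)}$ whenever $\xi_i=1$ and $\xi_{i+1}=0$. If $\xi$ is the $i$th unit vector, then $\|\mu^\xi-\mu^0\|\le\Delta/V(S)\le\epsilon/8$. By Lemma~\ref{lem:change}, under $\mu^0$ a valid table violates each link $(i,i+1)$ with probability at most $1/(2m)$. This is impossible, since it always violates one of them.

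(iii) By (ii) we may assume $\alpha>(2m)^{-3}$, so that $\ell\le10\log m$. Suppose $r(S)\le c\rho(S)/\log m$, with $c$ small enough that $\Delta\le1/8$. Use \eqref{eq:family} with $\xi$ uniform on $\{0,1\}^L$. The likelihood factorizes over players, so the $\xi_i$ are independent given the data. Let $\Lambda_i$ be the posterior log odds of $\xi_i$.

Given $\xi$, $\Lambda_i$ is a sum of $n$ independent log likelihood ratios. The $t$th is bounded in absolute value by $4\Delta v_i(X_t)\1(A_t=i)\le8c/\log m$. Its mean is, up to sign, a Kullback--Leibler divergence, which is at most $\frac{16}3\Delta^2\E[\pi_iv_i^2]$. So the absolute mean and the variance of $\Lambda_i$ are both at most
\[
16n\Delta^2\E[\pi_iv_i^2]\le640c^2/\log m .
\]
For a small enough universal $c$, Bernstein's inequality gives $\P\{|\Lambda_i|>\log(3/2)\}\le2m^{-4}\le1/(4m)$.

With probability at least $3/4$, then, every $\xi_i$ has posterior mean in $[2/5,3/5]$. On this event each link $(i,i+1)$ is true with posterior probability at least $4/25$. The table violates one of them, so its error probability averaged over $\xi$ is at least $3/25>\alpha$.

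Finally, \eqref{eq:res} follows from (i) and (ii) with $r(S)=|S|\delta/2$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
Since $\tau=\infty$, we have $0<\Sigma<\infty$. Fix $\kappa>0$ and let $\delta=\kappa\Sigma\{\log(1/\alpha)/(2n)\}^{1/2}$, which tends to zero. It suffices to show that $\delta$ is eventually attainable if $\kappa>1$, and eventually unattainable if $\kappa<1$.

For $e=(a,b)$, let $f_e(\theta)$ have $a$th coordinate $u_e(\theta)\pi_b/(\pi_a+\pi_b)$, $b$th coordinate $-u_e(\theta)\pi_a/(\pi_a+\pi_b)$, and other coordinates zero. Where $\pi_a=\pi_b=0$, take both fractions to be $1/2$. Then $\theta+f_e(\theta)$ satisfies the inequality in \eqref{eq:H}, and $\|f_e(\theta)\|^2=Q_e(\theta)$.

\emph{Upper bound.} Let $\kappa>1$, and fix $\nu>0$ with $\kappa^2(2-3/\nu)>2$. Let $\theta_t(x)$ minimize $\sum_eW_{e,t-1}h_e(x)u_e(\theta)^2$ over $[1/2-m\delta,1/2+m\delta]^m$, where the sum is over all links. This is also a minimizer over $\mathbb R^m$. Indeed, if we sort the coordinates and shrink each gap larger than $\delta$ to $\delta$, no shortfall increases, and translations change none. The gradient therefore vanishes, which is \eqref{eq:balance} with $f_{e,t}=f_e(\theta_t)$.

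Define $g_{e,t}$ as before, start from $W_{e,0}=1$, and update by the factor $1+4g_{e,t}/\nu$. We have $|g_{e,t}|=O(\delta)$, so eventually $0<W_{e,t}\le m^2$. If $\mu\in H_e$, then
\[
\E_{t-1}g_{e,t}=\int h_eu_e(\theta_t)(\mu_a-\mu_b-\theta_{t,a}+\theta_{t,b})\,d\P_X\ge Q_e(\theta_t),
\]
and $\E_{t-1}g_{e,t}^2\le(1/2+m\delta)^2Q_e(\theta_t)$. For large $n$, Taylor's theorem gives
\[
\E_{t-1}(1+4g_{e,t}/\nu)^{-\nu}\le1-4\E_{t-1}g_{e,t}+\{8+8/\nu+o(1)\}\E_{t-1}g_{e,t}^2\le1-(2-3/\nu)Q_e(\theta_t).
\]
So $W_{e,t}^{-\nu}\exp\{(2-3/\nu)\sum_{s\le t}Q_e(\theta_s)\}$ is a supermartingale. With probability at least $1-\alpha$, every true link satisfies
\[
Q_e(\bar\theta)\le z^2:=\frac{\log(1/\alpha)+(\nu+1)\log m^2}{(2-3/\nu)n}.
\]
On any cycle $C$ we have $\sum_Cu_e(\bar\theta)\ge|C|\delta$. If all its links had $Q_e(\bar\theta)\le z^2$, then \eqref{eq:cs2} would give $\delta\le z\Sigma$, which is false for large $n$. So these links contain no cycle, and a valid table exists.

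\emph{Lower bound.} Let $\kappa<1$, and let $C$ attain $\Sigma$, with length $L$. Lemma~\ref{lem:dual}, applied to the functions $h_e$, gives a partition of unity with $\E[h_ev_e^2]\le(L\Sigma)^{-2}$ for $e\in C$. Define $\mu^0$ by \eqref{eq:family} with these $v_e$ and $\Delta=L\delta$, so that $u_e(\mu^0)=L\delta v_e$. For large $n$, $\mu^e=\mu^0+f_e(\mu^0)$ lies in $H_e$, and $\|\mu^e-\mu^0\|^2\le\delta^2/\Sigma^2$.

All these functions are within $O(\delta)$ of $1/2$. Under $\mu^0$, the sample log likelihood ratio of $\mu^0$ to $\mu^e$ therefore has mean at most
\[
\{2+o(1)\}n\delta^2/\Sigma^2=\{\kappa^2+o(1)\}\log(1/\alpha),
\]
and variance $O(\log(1/\alpha))$. By Chebyshev's inequality it exceeds $\kappa\log(1/\alpha)$ with probability $o(1)$. Any table violates some fixed $e\in C$ with $\P_{\mu^0}$-probability at least $1/L$. It then does so with $\P_{\mu^e}$-probability at least $\alpha^\kappa\{1/L-o(1)\}$, which eventually exceeds $\alpha$. \qed

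\section{Proofs for estimation}
\subsection{Proof of Theorem~\ref{thm:lin}}
\emph{Upper bound in (i).} The trade-off between truncation and variance used here is familiar from off-policy evaluation; see \citet{ma}. Fix $w$ and $a$. Write $\omega=\omega_a(w)>0$ and $K=\omega/\epsilon^2$. Let $v=\min\{1,w/(K\pi_a)\}$, with $v=1$ where $\pi_a=0$.

We claim $v\in B_a$. Otherwise $\E[\pi_av^2]=s^2\epsilon^2$ for some $s>1$, and $v/s\in B_a$. Since $K\pi_av\le w$, this gives $s^2\epsilon^2\le\E[wv]/K\le s\omega/K=s\epsilon^2$, a contradiction.

Estimate $\psi_a=\E[w\mu_a]$ by $n^{-1}\sum_tKv(X_t)\1(A_t=a)Y_t$. The absolute bias is at most $\E[w\1(v=1)]\le\omega$. The summands lie in $[0,K]$ and have second moment at most $K^2\epsilon^2$. By Bernstein's inequality, the deviation from the mean exceeds $(\sqrt2+2/3)\omega$ with probability at most $2\exp(-\ell)$. So with probability at least $1-\alpha$, all errors are below $3.1\max_a\omega_a(w)$. Sorting the estimates shows that this metric supports $\delta=\gamma_{ab}=7\max_a\omega_a(w)$.

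\emph{Lower bound in (i).} Let $\psi$ support $\delta$. Since $d\le1$, we may assume $\delta\le1/4$. Put $q_{ab}=w_{aa}-w_{ba}$ and $s_{ab}=\E[q_{ab}+q_{ba}]$. Fix $a\ne b$ and let $D=\psi_a-\psi_b$. In $D$, the coefficient of $\mu_a$ is $q_{ab}$, that of $\mu_b$ is $-q_{ba}$, and that of any other $\mu_j$ is $q_{jb}-q_{ja}$. Conditions (a) and (b) imply:
\begin{quote}
$(*)$ If $\mu\in H_{(a,b)}$ and $D(\mu')\ge D(\mu)$, then under $\mu'$ the table puts $a$ above $b$ with probability at least $1-\alpha$.
\end{quote}
Let $\mu^\pm$ have $\mu_a^\pm=(1\pm\delta)/2$, $\mu_b^\pm=(1\mp\delta)/2$, and other coordinates $1/2$. Then $D(\mu^+)-D(\mu^-)=\delta s_{ab}$.

First let $\zeta_1,\dots,\zeta_m$ be functions bounded by $1/4$ in absolute value, with $\zeta_a=\zeta_b$. Then $\mu^++\zeta\in H_{(a,b)}$ and $\mu^--\zeta\in H_{(b,a)}$. The table is valid, so $(*)$ forces $D(\mu^--\zeta)<D(\mu^++\zeta)$. Choosing the signs of $\zeta$ adversely gives
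\begin{equation}\label{eq:q1}
\E|q_{ab}-q_{ba}|+\sum_{j\ne a,b}\E|q_{ja}-q_{jb}|<2\delta s_{ab}.
\end{equation}
Next let $v\in B_a$, and obtain $\mu'$ from $\mu^-$ by adding $v\operatorname{sign}(q_{ab})/8$ to coordinate $a$. By Lemma~\ref{lem:change}, under $\mu'$ the table puts $a$ above $b$ with probability at most $1/(2m)$. So $(*)$ forces $D(\mu')<D(\mu^+)$, which gives
\begin{equation}\label{eq:q2}
\sup_{v\in B_a}\E[|q_{ab}|v]\le8\delta s_{ab}.
\end{equation}

Now choose $(a,b)$ to maximize $s_{ab}$. The maximum $s$ is positive by \eqref{eq:q1}, and after a possible exchange of $a$ and $b$ we have $\E[q_{ab}]\ge s/2$. For $j\ne a$, \eqref{eq:q1} gives
\[
\E|q_{ab}-q_{ja}|\le\E|q_{ab}-q_{aj}|+\E|q_{aj}-q_{ja}|\le4\delta s .
\]
With \eqref{eq:q2}, this shows $\sup_{v\in B_j}\E[|q_{ab}|v]\le12\delta s$ for every player $j$. The reference $w=|q_{ab}|/\E|q_{ab}|$ then gives $d\le24\delta$.

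\emph{Part (ii).} Since $\omega_a(w)\le\min\{1,\epsilon\sigma_a(w)\}$, we have $d\le\rho(\{1,\dots,m\})\le m\delta^\circ$.

For the second bound we round a fractional cover, in the spirit of \citet{lovasz}. Each $B_a$ is convex and weak-$*$ compact in $L_\infty$, and hence so is the convex hull of their union. By the minimax theorem, there are $v_a\in B_a$ and a probability vector $\lambda$ with $\sum_a\lambda_av_a\ge d$. The sets $U_a=\{v_a\ge d/2\}$ satisfy
\[
\sum_a\lambda_a\1_{U_a}\ge d/2,\qquad \E[\pi_a\1_{U_a}]\le4\epsilon^2/d^2 .
\]
Draw $k=\lceil2\log(n)/d\rceil$ players independently from $\lambda$. The expected probability left uncovered by their sets is at most $(1-d/2)^k\le1/n$. Fix a draw that achieves this bound. Let $S$ be the players drawn, padded to two if necessary, so that $|S|\le2(1+\log n)/d$.

Assign each covered $x$ to a player in $S$ who covers it, and assign the uncovered set to any player in $S$. This gives a partition $(U'_a)_{a\in S}$ with $\E[\pi_a\1_{U_a'}]\le4\epsilon^2/d^2+1/n\le5\epsilon^2/d^2$. For every $w$,
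\[
1=\sum_{a\in S}\E[w\1_{U'_a}]\le\frac{\sqrt5\,\epsilon}{d}\sum_{a\in S}\sigma_a(w).
\]
Thus $\rho(S)\ge d/\sqrt5$, and so $d^2\le5\delta^\circ(1+\log n)$. Both claims now follow from $\dlin\le7d$ and $\delta^\circ\le8\delta^*$. \qed

\subsection{Proof of Theorem~\ref{thm:dr}}
Let $\theta_t(x)$ be the forecast that the algorithm would make at time $t$ if $X_t=x$. This function depends only on earlier attempts. Write $\E'$ for expectation given those attempts and $X_t$. Then $\E'\phi_a=\tilde\mu_a(X_t)$, where
\[
\tilde\mu_a=\mu_a+(\pi_a/\hat\pi_a-1)(\mu_a-\hat\mu_a)\in[-1,2],\qquad \E[\hat\pi_a(\tilde\mu_a-\mu_a)^2]\le\beta^2 .
\]
Abbreviate $u=u_e(\theta_t(X_t))$, $\tilde u=u_e(\tilde\mu(X_t))$ and $\hat h=\hat h_e(X_t)$. We have $u,\tilde u\le4$, $\hat h\le\min\{1/2,\hat\pi_a,\hat\pi_b\}$, and $|\hat\mu_a-\hat\mu_b-\theta_a+\theta_b|\le4$. Hence $|g_e|\le12$, so the weights stay positive. Moreover,
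\begin{align*}
\E'g_e&=\hat hu(u+\tilde\mu_a-\tilde\mu_b-\delta_e)\ge\hat hu(u-\tilde u)\ge\hat h(u^2-\tilde u^2)/2,\\
\E'g_e^2&\le2\hat h^2u^2\left(16+\pi_a/\hat\pi_a^2+\pi_b/\hat\pi_b^2\right)\le20\hat hu^2 .
\end{align*}
Let $\tilde T_e$ be the running sum of $\hat h\tilde u^2$. By \eqref{eq:inv}, $\E'(1+g_e/160)^{-1}\le1-\hat h(u^2-2\tilde u^2)/640$. Therefore $W_e^{-1}\exp\{(T_e-2\tilde T_e)/640\}$ is a supermartingale.

The total weight is also a supermartingale. Indeed, let $F$ be the objective in the forecast step. Since $\theta$ minimizes $F$ over a box that contains $\tilde\mu(X_t)$,
\[
\sum_eW_e\E'g_e=-\tfrac12\nabla F(\theta)\cdot\{\tilde\mu(X_t)-\theta\}\le0 .
\]
Apply Markov's inequality at level $\exp(\ell)$ to the total weight and to each link's supermartingale. With probability at least $1-\alpha/2$,
\begin{equation}\label{eq:T}
T_e\le2\tilde T_e+1280\ell\quad\text{for all }e .
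\end{equation}

The summands of $T_e$ and $\tilde T_e$ lie in $[0,8]$. On this interval, $\exp(y/8)\le1+y/4$ and $\exp(-y/8)\le1-y/16$. Let $\hat Q_e$ be $Q_e$ with $\hat h_e$ in place of $h_e$. The corresponding exponential supermartingales show that, with probability at least $1-\alpha/2$, for all $e$,
\begin{equation}\label{eq:chern}
\tilde T_e\le2n\hat Q_e(\tilde\mu)+8\ell,\qquad \sum_t\hat Q_e(\theta_t)\le2T_e+16\ell .
\end{equation}
Assume that \eqref{eq:T} and \eqref{eq:chern} hold.

If $\mu\in H_e$, the first inequality in \eqref{eq:cs1}, applied with $\hat\pi$, gives $\hat Q_e(\tilde\mu)\le2\beta^2$. Hence $T_e\le8n\beta^2+1296\ell\le1296n\tilde\epsilon^2$. This proves (i).

For (ii), let $\bar\theta=n^{-1}\sum_t\theta_t$. The bound $\pi_a\le2\hat\pi_a$ implies $h_e\le2\hat h_e$. By convexity and \eqref{eq:chern}, every $e\in\hat{\mathcal E}$ satisfies
\[
Q_e(\bar\theta)\le2\hat Q_e(\bar\theta)\le5216\,\tilde\epsilon^2\le(75\tilde\epsilon)^2 .
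\]
If $\hat{\mathcal E}$ contained a cycle, Lemma~\ref{lem:short} would give a set with $r(S)\le\min\{7,300\tilde\epsilon V(S)\}$, contrary to the hypothesis. The output step processes the links of $\hat{\mathcal E}$ first, so it keeps all of them. By (i), they include every link with $\mu\in H_e$. \qed

\end{document}
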